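\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gam}{Gamma}
\DeclareMathOperator{\Id}{Id}

\title{A circuit approach for Gibbs sampling under linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gibbs sampling in $\R^n$ under $m$ linear equations $Ax=b$, where the smallest feasible move generally changes $m+1$ coordinates. We show that such moves can be selected so that the mixing time does not depend on $A$ or $b$. Let $d=n-m$. For a strongly log-concave target with condition number $\kappa$, each move contracts relative entropy by the factor $1-1/(\kappa d)$. For the uniform distribution on any polytope $\{x\ge0: Ax=b\}$, and for products of gamma densities on it, a rescaled sampler needs no rounding. It mixes in $\tO(m)$ sweeps of $2d$ moves from a warm start, and in $\tO(\sqrt{nm})$ sweeps when annealed from the analytic center. As a consequence, a $d$-dimensional polytope with $O(d)$ facets can be sampled in $\tO(d^{\omega+1})$ arithmetic operations, given its center. The best previous bound known to us without rounding is $\tO(d^4)$.
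\end{abstract}

\section{Introduction}

Many inference problems ask for a vector that is observed only through exact linear measurements. Examples include traffic on the routes of a network~\cite{TW98}, tables with known margins~\cite{DS98}, and fluxes in a metabolic model~\cite{H17}. Bayesian inference then requires samples from
\begin{equation}\label{eq:P}
 \pi(x)\propto e^{-U(x)}\qquad\text{on}\qquad \cA=\{x\in\R^n: Ax=b\},\tag{P}
\end{equation}
where $A$ has $m$ independent rows and $U$ is convex. The function $U$ may also enforce $x\ge0$.

The ordinary Gibbs sampler redraws one coordinate at a time, so it generally cannot move in $\cA$. Its natural replacement redraws $m+1$ coordinates. Such a move follows a \emph{circuit}, which is a nonzero vector of $\ker A$ with minimal support. We ask whether circuits can be selected to meet the following requirements together.
\begin{itemize}
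\item \textbf{Sparse moves.} Each move changes at most $m+1$ coordinates of $x$.
\item \textbf{Exact updates.} Each update is a draw from a conditional distribution, with no Metropolis correction.
\item \textbf{Independence from the constraints.} The mixing time is polynomial in $n$ and does not depend on the entries of $A$ or $b$.
\end{itemize}

The usual choices fail the last requirement. Selecting coordinates uniformly can take $\binom{n}{m+1}$ steps, even for a standard Gaussian (Theorem~\ref{thm:lower}). Eliminating a fixed set of $m$ variables~\cite{TW98} gives a coordinate sampler on a region that can be arbitrarily elongated. Rounding the region~\cite{H17} repairs this, but it is expensive and makes the moves dense.

Our approach selects coordinates by volume sampling. Under this law, the average projection onto the selected directions is an exact multiple of the projection onto $\ker A$. A transport argument turns this identity into entropy contraction. To handle $x\ge0$, we rescale the coordinates with auxiliary gamma variables.

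The paper makes three contributions.
\begin{enumerate}
\item For smooth and strongly convex $U$, we prove an entropy contraction rate that is the same for every $A$. Its dependence on the dimension is optimal.
\item For uniform and gamma distributions on any polytope, we prove mixing in $\tO(m(n-m))$ circuit moves from a warm start. This is nearly linear in $n$ when there are few equations. We also remove the warm start.
\item We deduce a polytope sampler that needs $\tO(\sqrt{nm})$ matrix factorizations. This is fewer than all earlier barrier-based bounds known to us when the number of facets is polynomially smaller than the square of the dimension.
\end{enumerate}

\section{Related work}

Ascolani, Lavenant and Zanella~\cite{ALZ} proved sharp entropy contraction for the Gibbs sampler with disjoint coordinate blocks, and for hit-and-run, under strong log-concavity. See also~\cite{Wad24,GDK25}. Theirs is the closest result to Theorem~\ref{thm:smooth}, and we use their idea of comparing a Gibbs update with a partial transport. Circuits overlap and are not orthogonal, so we replace their triangular map with the Brenier map.

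Under equality constraints, sharp rates are known for special matrices, such as the one defining the simplex~\cite{Smi14}. For count data, Hazelton, McVeagh and van Brunt~\cite{HMB21} change the eliminated variables during the run to avoid bad geometry. Bounds for coordinate hit-and-run on a convex body depend polynomially on how well it is rounded~\cite{LaV21,NRS23}. We know of no earlier mixing bound for circuit moves that is uniform over $A$.

Barrier methods achieve affine invariance with dense moves. They include the Dikin walk~\cite{KN12,LLV20,KV24}, its weighted versions~\cite{CDWY18}, and Riemannian Hamiltonian Monte Carlo (RHMC)~\cite{LV18,GKV24}. Our auxiliary variables give a proximal sampler~\cite{LST21} of the non-Euclidean kind studied in~\cite{GLLST23,GST26}, with the logarithmic barrier as the log-Laplace transform. We add two facts about this sampler. Its conditional distributions are well conditioned after a diagonal scaling, and its speed is governed by the number of equations.

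Volume sampling is studied in~\cite{AB13,DW18}. For $m=1$, the projection identity that we use appears in the analysis of linearly coupled coordinate descent~\cite{NNG17,FFF22}.

\section{Problem formulation}

Let $A\in\R^{m\times n}$ have rank $m$, where $1\le m<n$, and put $d=n-m$. For $I\subseteq[n]$, let $A_I$ consist of the columns indexed by $I$, and define
\[
 E_I=\{v\in\ker A: v_i=0\text{ for all }i\notin I\}.
\]
Let $P_I$ be the orthogonal projection onto $E_I$. The \emph{Gibbs update} $G_I$ replaces $x$ with a draw from the target conditioned on $x+E_I$. If $|I|=m+1$ and $A_I$ has rank $m$, then $E_I$ is the line spanned by a circuit.

\subsection{Assumptions and notations}

We treat two classes of targets. Fix a block size $\tau$ with $m<\tau\le n$.

\begin{assumption}[Smooth targets]\label{as:smooth}
The function $U$ is twice continuously differentiable on $\cA$. There are constants $0<\alpha\le L$ such that, at every point, $v^T\nabla^2U\,v\ge\alpha\|v\|^2$ for all $v\in\ker A$, and $v^T\nabla^2U\,v\le L\|v\|^2$ for all $v\in\ker A$ with at most $\tau$ nonzero entries. We write $\kappa=L/\alpha$.
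\end{assumption}

\begin{assumption}[Gamma targets]\label{as:gamma}
The set $K=\{x\in\cA: x>0\}$ is nonempty and bounded, and
\[
 \pi(x)\propto\prod_{i=1}^n x_i^{a_i}e^{-c_ix_i}\quad\text{on }K,\qquad a_i\ge0,\ c_i\in\R.
\]
We write $a_{\min}=\min_i a_i$.
\end{assumption}

The choice $a=c=0$ gives the uniform distribution. Every $d$-dimensional polytope described by $n$ inequalities takes this form, with $m=n-d$, when a point is represented by its slacks.

We write $\KL$ for relative entropy and $\TV$ for total variation distance. A law $\mu$ is \emph{$M$-warm} if $\E_\pi(d\mu/d\pi)^2\le M$. A reversible kernel $Q$ has Dirichlet form $\cE_Q(f)=\langle f,f-Qf\rangle_\pi$ and spectral gap $\inf_f\cE_Q(f)/\Var_\pi f$. The law $\Gam(\beta,r)$ has shape $\beta$ and rate $r$. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $\tO$ hides powers of $\log(nM/\eps)$. We fix $\omega\in(2,2.38)$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations.

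\section{Circuit Gibbs sampling}

Volume sampling selects a set of $\tau$ coordinates with probability
\begin{equation}\label{eq:vol}
 p_A(I)=\frac{\det(A_IA_I^T)}{\binom{d}{\tau-m}\det(AA^T)},\qquad |I|=\tau.
\end{equation}
By the Cauchy--Binet formula, this amounts to drawing $m$ columns $B$ with probability proportional to $\det(A_B)^2$ and adding $\tau-m$ other columns uniformly. It can be done in polynomial time~\cite{DW18}. Algorithm~\ref{alg:basic} gives the resulting chain.

\begin{algorithm}[ht]
\caption{One step of circuit Gibbs sampling}\label{alg:basic}
\textbf{Input:} a point $x\in\cA$ and a block size $\tau$.
\begin{enumerate}
\item Draw $I$ from $p_A$.
\item Return a draw from $\pi$ conditioned on $x+E_I$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Convergence rate of circuit Gibbs sampling]\label{thm:smooth}
Suppose that Assumption~\ref{as:smooth} holds, and let $G$ be the kernel of Algorithm~\ref{alg:basic}. For every initial law $\mu$ and every $k\ge0$,
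\[
 \KL(\mu G^k\,\|\,\pi)\le\Big(1-\frac{\tau-m}{\kappa d}\Big)^k\KL(\mu\,\|\,\pi).
\]
The spectral gap of $G$ is at least $(\tau-m)/(\kappa d)$.
\end{theorem}

With $\tau=m+1$, the rate is $1/(\kappa d)$. It has the same form as the rate of~\cite{ALZ} for an unconstrained problem in $d$ variables. The updates $G_I$ are unaffected by rescaling the coordinates. Hence, if Assumption~\ref{as:smooth} holds in the variables $x_i/\rho_i$, the theorem applies with $p_A$ replaced by $p_{A\diag(\rho)}$.

\section{Rescaled circuit Gibbs sampling}

A gamma target has hard walls, and the right scale for a coordinate depends on how close it is to zero. Choosing the scale directly from $x$ would change the stationary distribution. We instead choose it from the noisy observations
\begin{equation}\label{eq:obs}
 s_i\mid x\sim\Gam(\beta,x_i),\qquad\text{independently for }i\in[n].
\end{equation}
If $x\sim\pi$, then the law of $x$ given $s$ is another gamma target,
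\begin{equation}\label{eq:post}
 \pi_s(x)\propto\prod_{i=1}^n x_i^{a_i+\beta}e^{-(c_i+s_i)x_i}\quad\text{on }K.
\end{equation}
A logarithmic value of $\beta$ already determines every $x_i$ within a constant factor, with high probability. Thus $\pi_s$ is close to a target with constant condition number, to which Theorem~\ref{thm:smooth} applies. Algorithm~\ref{alg:sweep} alternates the two kinds of update. It is exactly reversible with respect to $\pi$ for every $\beta>0$.

\begin{algorithm}[ht]
\caption{One sweep of rescaled circuit Gibbs sampling}\label{alg:sweep}
\textbf{Input:} a point $x\in K$ and a shape $\beta$.
\begin{enumerate}
\item Draw $s$ from \eqref{eq:obs}, and set $\rho_i=\beta/(s_i\sqrt{a_i+\beta})$.
\item Repeat $2d$ times: draw $I$ from $p_{A\diag(\rho)}$ with $\tau=m+1$, and replace $x$ with a draw from $\pi_s$ conditioned on $x+E_I$.
\item Return $x$.
\end{enumerate}
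\end{algorithm}

\begin{theorem}[Convergence rate of rescaled circuit Gibbs sampling]\label{thm:warm}
Suppose that Assumption~\ref{as:gamma} holds. Let $\eps\in(0,1/2)$ and $\beta=C_0\log(nM/\eps)$, with $C_0$ sufficiently large. From any $M$-warm start, the law of the chain is within $\eps$ of $\pi$ in total variation after
\[
 O\big(\min\{m,\ 1+1/a_{\min}\}\,\log^3(nM/\eps)\big)
\]
sweeps of Algorithm~\ref{alg:sweep}.
\end{theorem}

In particular, $\tO(md)$ circuit moves suffice on every polytope. If the exponents $a_i$ are bounded away from zero, then $\tO(d)$ moves suffice.

The proof obtains the factor $m$ in two steps. First, after $m$ variables are eliminated, $\pi$ is at most $n^{O(m)}$ times a product measure. Therefore observations of shape about $1/m$ reveal little about any event that is not very rare. Second, these observations add about $1/m$ to every exponent in \eqref{eq:post}. The resulting convexity limits what stronger observations can reveal.

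\section{Annealed circuit Gibbs sampling}

We remove the warm start by annealing along the logarithmic barrier, as in~\cite{LV18,KV24}. Let $\phi(x)=-\sum_i\log x_i$ and $V=U+\phi$, and let $z$ minimize $V$ over $K$. For the uniform target, $z$ is the analytic center. Define
\[
 \pi^{(t)}\propto e^{-U-t\phi}\quad(0\le t\le1),\qquad \pi^{(t)}\propto e^{-tV}\quad(t\ge1).
\]
Each $\pi^{(t)}$ is a gamma target whose exponents are at least $t$, and $\pi^{(0)}=\pi$. Put $\|v\|_z^2=\sum_i(a_i+1)v_i^2/z_i^2$.

\begin{algorithm}[ht]
\caption{Annealed circuit Gibbs sampling}\label{alg:anneal}
\textbf{Input:} the center $z$ and an accuracy $\eps\in(0,1/2)$.
\begin{enumerate}
\item Let $q=\lceil\sqrt n\rceil$. Let $J$ be the least integer with $t_0:=(1+n^{-1/2})^J\ge(8n)^3$.
\item Draw $x\in\cA$ with density proportional to $e^{-t_0\|x-z\|_z^2/2}$ on $\{\|x-z\|_z\le t_0^{-1/3}\}$.
\item Let $t$ run through $(1+n^{-1/2})^j$ for $j=J,\dots,0$, and then through $k^2/q^2$ for $k=q-1,\dots,0$. For each $t$, run Algorithm~\ref{alg:sweep} on $\pi^{(t)}$ as prescribed by Theorem~\ref{thm:warm}, with $M=e^9$ and accuracy $\eps/(J+q+1)$.
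\item Return $x$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Convergence rate of annealed circuit Gibbs sampling]\label{thm:cold}
Under Assumption~\ref{as:gamma}, the law of the output of Algorithm~\ref{alg:anneal} is within $\eps$ of $\pi$ in total variation. The total number of sweeps is $O(\sqrt{nm}\,\log^3(n/\eps))$.
\end{theorem}

\subsection{Applicability to polytope sampling}

If only the running time matters, the circuits in a sweep can be replaced by an orthonormal basis of $\ker(A\diag(\rho))$. These directions are less sparse, but they can all be computed together.

\begin{corollary}[Arithmetic complexity]\label{cor:cost}
Suppose that Assumption~\ref{as:gamma} holds and that $z$ and a basis of $\ker A$ are given. A sample within $\eps$ of $\pi$ in total variation can be generated with an expected number
\[
 \tO\big(n^{3/2}m^{1/2}\min\{m,d\}^{\omega-1}\big)
\]
of real arithmetic operations, elementary function evaluations and scalar random draws.
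\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
algorithm & warm start & from the center\\
\midrule
Dikin walk~\cite{KN12,KV24} & $nd$ & $nd$\\
Vaidya walk~\cite{CDWY18} & $n^{1/2}d^{3/2}$ & \\
RHMC, logarithmic barrier~\cite{LV18} & $nd^{2/3}$ & $nd^{2/3}$\\
RHMC, Lewis weights~\cite{GKV24} & $n^{1/3}d^{4/3}$ & \\
This paper & $n-d$ & $\sqrt{n(n-d)}$\\
\bottomrule
\end{tabular}
\caption{Iterations needed to sample uniformly from a $d$-dimensional polytope with $n$ inequalities, up to logarithms. An iteration, which for us is a sweep, can be implemented with $\tO(1)$ factorizations of a reweighted constraint matrix.}\label{tab:compare}
\end{table}

Table~\ref{tab:compare} compares iteration counts. For $n=O(d)$, Corollary~\ref{cor:cost} gives $\tO(d^{\omega+1})$ operations. RHMC needs $\tO(d^{\omega+5/3})$, and the Dikin walk with amortized linear algebra needs $\tO(d^4)$~\cite{LLV20}.

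This comparison has limits. Weighted barriers give better warm-start bounds when $n\gg d^2$. The ball walk can be cheaper if the polytope is already isotropic and a warm start is available~\cite{MV19}. Finally, computing $z$ is a convex optimization problem whose cost we do not count.

\section{Complexity lower bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $1\le m<\tau\le n$.
\begin{enumerate}
\item[(a)] If every $m$ columns of $A$ are independent and $\pi$ is the standard Gaussian on $\ker A$, then every law on $\tau$-subsets gives a Gibbs sampler with spectral gap at most $(\tau-m)/d$.
\item[(b)] For some $A$, uniform selection has spectral gap at most $\binom{\tau}{m+1}/\binom{n}{m+1}$ for the standard Gaussian on $\ker A$.
\item[(c)] For the uniform distribution on some $K$, a sweep of Algorithm~\ref{alg:sweep} with $\beta\ge1$ has spectral gap at most $2/(m\beta)$.
\end{enumerate}
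\end{theorem}

Thus, for $\kappa=1$ and generic $A$, volume sampling attains the best possible gap. Part~(c) shows that the factor $m$ in Theorem~\ref{thm:warm} is present in the relaxation time of Algorithm~\ref{alg:sweep}. It is not a lower bound for other samplers.

\section{Conclusion and future directions}

Gibbs sampling with moves of minimal support can be made insensitive to the constraint matrix, both for smooth targets and on polytopes. Several questions remain. One is whether annealing can be avoided, so that $\tO(m)$ sweeps suffice from the center. Another is whether Theorem~\ref{thm:warm} extends to arbitrary products of log-concave densities. It would also be useful to have an analogue for integer points, which our arguments do not cover.

\appendix
\section{Structure of the appendix}

Appendix~\ref{app:pre} states the published facts that we use and proves two elementary lemmas. Appendix~\ref{app:sub} analyzes Gibbs updates on overlapping subspaces, and Appendix~\ref{app:gam} analyzes the observations \eqref{eq:obs}. Appendix~\ref{app:main} derives the upper bounds, and Appendix~\ref{app:low} proves the lower bounds.

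\section{Preliminaries and lemmas}\label{app:pre}

\begin{fact}\label{fact}
In (a)--(c), $X$ has a log-concave density $e^{-W}$ on a $d$-dimensional affine space.
\begin{enumerate}
\item[(a)] If $W$ is $C^2$ with $\nabla^2W\succ0$ on its open convex domain, then $\Var F(X)\le\E\langle(\nabla^2W)^{-1}\nabla F,\nabla F\rangle$ for every locally Lipschitz, square integrable $F$ \cite{BL76}.
\item[(b)] $\E W(X)\le\inf W+d$ and $\Var W(X)\le d$; see \cite{FMW16}.
\item[(c)] If $g$ is concave and nonnegative on the domain of $W$, then $\E g(X)^2\le2(\E g(X))^2$ \cite{Bor73}.
\item[(d)] A log-concave density on $\R$ with variance one is bounded by one \cite{LoV07}. A positive log-concave variable $Z$ with mean one satisfies $\Pr(Z\le u)\le Cu$ for all $u>0$ \cite{Gue99}.
\item[(e)] Let $\nu$ be a product of log-concave laws on $\R$, each with variance at most $2$. For every law $\mu$, there is a coupling of $Y\sim\mu$ and $Y'\sim\nu$ with
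\[
 \E\sum_i\min\{|Y_i-Y_i'|,|Y_i-Y_i'|^2\}\le C\KL(\mu\,\|\,\nu).
\]
This is the tensorized transport inequality of \cite{BGL01}, with the one-dimensional Poincar\'e bound of \cite{Bob99}.
\item[(f)] Between two positive $C^1$ probability densities on $\R^d$, the Brenier map is a $C^1$ diffeomorphism whose Jacobian matrix is symmetric and positive definite \cite{CF19}.
\end{enumerate}
\end{fact}

For a gamma target, $\nabla^2U=\diag(a_i/x_i^2)$. Restricting a linear form to $\ker A$ can only decrease its dual norm. Hence, if $a_{\min}>0$, Fact~\ref{fact}(a) gives
\begin{equation}\label{eq:BL}
 \Var_\pi F\le\frac1{a_{\min}}\E_\pi\sum_i(x_i\partial_iF)^2
\end{equation}
for every $F\in L^2(\pi)$ that is smooth on the open positive orthant.

The next identity is of the same type as the expectation formulas in~\cite{DW18}.

\begin{lemma}[Expected projection]\label{lem:proj}
If $I\sim p_A$, then $\E P_I=\frac{\tau-m}{d}P_{[n]}$.
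\end{lemma}
\begin{proof}
Fix $v\in\R^n$, and let $\hat A$ be $A$ with the row $v^T$ appended. The squared distance from $v_I$ to the row space of $A_I$ is $v^TP_Iv$. Therefore
\[
 \det(\hat A_I\hat A_I^T)=\det(A_IA_I^T)\,v^TP_Iv,
\]
where both sides vanish if $A_I$ has rank less than $m$. Each $(m+1)$-subset lies in $\binom{d-1}{\tau-m-1}$ sets of size $\tau$. The Cauchy--Binet formula then gives
\[
 \sum_{|I|=\tau}\det(\hat A_I\hat A_I^T)=\binom{d-1}{\tau-m-1}\det(\hat A\hat A^T)=\binom{d-1}{\tau-m-1}\det(AA^T)\,v^TP_{[n]}v.
\]
Divide by the denominator of \eqref{eq:vol}.
\end{proof}

We also use a standard consequence of a weak Poincar\'e inequality; see~\cite{ALPW22}.

\begin{lemma}[Decay of variance]\label{lem:decay}
Let $Q$ be a reversible, positive semidefinite Markov kernel, and let $\Lambda\ge1$. Suppose that $\Var f\le\Lambda\cE_Q(f)+\delta$ for all $f$ with values in $[0,1]$. Then $\Var(Q^kf)\le e^{-k/\Lambda}\Var f+\delta$ for all such $f$.
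\end{lemma}
\begin{proof}
Since $Q^2\preceq Q$, we have $\Var(Qf)\le\Var f-\cE_Q(f)\le(1-1/\Lambda)\Var f+\delta/\Lambda$. The function $Qf$ again has values in $[0,1]$, so this can be iterated.
\end{proof}

\section{Gibbs updates on overlapping subspaces}\label{app:sub}

\begin{theorem}\label{thm:frame}
Let $P$ be a random orthogonal projection on $\R^d$ that takes finitely many values and satisfies $\E P=\theta\Id$ with $\theta>0$. Let $\pi=e^{-U}$ be a probability density with $U\in C^2$, $\nabla^2U\succeq\alpha\Id\succ0$, and $P\nabla^2U\,P\preceq LP$ for every value of $P$. Let $G_P$ be the Gibbs update along the range of $P$. Then, for every law $\mu$ with finite relative entropy,
\begin{equation}\label{eq:frame}
 \E_P\KL(\mu G_P\,\|\,\pi)\le(1-\theta\alpha/L)\KL(\mu\,\|\,\pi).
\end{equation}
The kernel $\E_PG_P$ has spectral gap at least $\theta\alpha/L$.
\end{theorem}
\begin{proof}
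We may assume that $d\mu/d\pi$ is smooth and lies between two positive constants. Indeed, any density with finite entropy is an $L^1(\pi)$ limit of such densities, with convergent entropies, and the left side of \eqref{eq:frame} is lower semicontinuous. Also,
\[
 \theta\tr\nabla^2U=\E\tr(P\nabla^2U)\le L\theta d.
\]
Thus $U$ grows at most quadratically, while $\mu$ and $\pi$ have Gaussian tails.

Let $T$ be the Brenier map from $\mu$ to $\pi$, and write $H=\nabla T$ and $v=T(x)-x$. Fix $0<t<\alpha/L$, and define
\[
 T_P(x)=x+tP(T(x)-x).
\]
This map preserves every translate of the range of $P$. It is strictly monotone on each translate by Fact~\ref{fact}(f), so it is injective. Let $\mu_P$ be the image of $\mu$ under $T_P$. The laws $\mu_P$ and $\mu$ give the same distribution to the translate, so $\mu_PG_P=\mu G_P$. Data processing and a change of variables yield
\begin{equation}\label{eq:cov}
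 \KL(\mu G_P\,\|\,\pi)\le\KL(\mu_P\,\|\,\pi)=\E_\mu\big[\log\mu(x)-\log\det\nabla T_P(x)+U(T_P(x))\big].
\end{equation}

We first bound the determinant. At a fixed $x$, choose an orthonormal basis $(w_j)$ of the range of $P$ that diagonalizes $PHP$. Two applications of the concavity of the logarithm give
\[
 \log\det\nabla T_P=\sum_j\log(1-t+t\,w_j^THw_j)\ge t\sum_jw_j^T(\log H)w_j=t\tr(P\log H).
\]
Hence $\E_P\log\det\nabla T_P\ge t\theta\log\det H$. The equality also shows that $\log\det\nabla T_P\ge d\log(1-t)$, so the expectation in \eqref{eq:cov} is well defined.

For the potential, smoothness along $P$ and strong convexity give
\[
 \E_PU(T_P(x))\le U(x)+t\theta\Big(\langle\nabla U(x),v\rangle+\frac{tL}2\|v\|^2\Big)\le(1-t\theta)U(x)+t\theta\,U(T(x)).
\]
Since $T$ transports $\mu$ to $\pi$, we have $\log\det H=\log\mu(x)+U(T(x))$. Substituting these relations into \eqref{eq:cov}, we obtain
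\[
 \E_P\KL(\mu G_P\,\|\,\pi)\le(1-t\theta)\E_\mu[\log\mu+U]=(1-t\theta)\KL(\mu\,\|\,\pi).
\]
Letting $t\to\alpha/L$ proves \eqref{eq:frame}.

Finally, take $\mu=(1+\eta f)\pi$, where $f$ is bounded and has mean zero, and let $\eta\to0$. This gives $\E_P\Var(G_Pf)\le(1-\theta\alpha/L)\Var f$. Each $G_P$ is an orthogonal projection in $L^2(\pi)$, so this is the stated gap.
\end{proof}

\section{Gamma observations}\label{app:gam}

Assumption~\ref{as:gamma} holds throughout this section. For $x\sim\pi$ and observations $s$ drawn as in \eqref{eq:obs} with shape $\gamma$, define
\[
 \cD_\gamma(f)=\E\Var(f(x)\mid s).
\]
Our goal is a lower bound on $\cD_\beta$. We derive it from concentration, using the convexity gained by observing. This strategy follows~\cite{Mil09,Eld13}, and part~(a) below is the contraction estimate for proximal samplers~\cite{GST26} in our setting.

\begin{lemma}[Effect of convexity]\label{lem:convex}
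For every bounded $f$,
\[
 \text{(a)}\quad\cD_\gamma(f)\ge\frac{a_{\min}}{a_{\min}+\gamma}\Var_\pi f,\qquad\qquad
 \text{(b)}\quad\cD_\beta(f)\ge\frac\gamma\beta\cD_\gamma(f)\quad\text{if }0<\gamma<\beta.
\]
\end{lemma}
\begin{proof}
For (a), assume $a_{\min}>0$. Let $g(s)$ be bounded, and put $F(x)=\E[g(s)\mid x]$, which is smooth on the open orthant. Differentiating the gamma density gives
\[
 x_i\partial_iF(x)=\E[g(s)(\gamma-s_ix_i)\mid x].
\]
Given $x$, the variables $\gamma-s_ix_i$ are independent, with mean zero and variance $\gamma$. By Bessel's inequality, $\sum_i(x_i\partial_iF)^2\le\gamma\Var(g\mid x)$. Then \eqref{eq:BL} gives
\[
 a_{\min}\Var F\le\gamma\,\E\Var(g\mid x)=\gamma(\Var g-\Var F).
\]
Thus the map $g\mapsto\E[g\mid x]$ has squared norm at most $\gamma/(a_{\min}+\gamma)$ on functions with mean zero. The same holds for its adjoint $f\mapsto\E[f\mid s]$, which proves (a).

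For (b), write $s=s'+s''$, where $s'$ and $s''$ are independent given $x$ and have shapes $\gamma$ and $\beta-\gamma$. The law of $x$ given $(s',s'')$ depends only on $s$. The law of $x$ given $s'$ is a gamma target with exponents at least $\gamma$. Apply (a) to this target and the observation $s''$, and average over $s'$.
\end{proof}

The next lemma uses a product approximation of the kind introduced in~\cite{BH10}.

\begin{lemma}[Domination by a product]\label{lem:product}
There are a set $N$ of $d$ coordinates and a product $\nu$ of gamma laws with shapes at least one such that the marginal of $\pi$ on $N$ satisfies $\pi_N\le(18n)^{m/2}\nu$.
\end{lemma}
\begin{proof}
Let $z$ minimize $U+\phi$ over $K$, and put $r_i=(a_i+1)/z_i$. By optimality, $r-c$ lies in the row space of $A$. Hence the product of the densities $\Gam(a_i+1,r_i)$ is proportional to $\pi$ on $\cA$. The mean of this product is $z\in\cA$.

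Rescale the coordinates so that each factor has variance one. Call the new coordinates $y_i$ and their densities $q_i$. By Fact~\ref{fact}(d), $q_i\le1$. Choose $m$ columns $B$ of the rescaled matrix with the largest absolute determinant, and let $N=[n]\setminus B$. The constraint becomes $y_B+\Gamma y_N=w$. By Cramer's rule, the entries of $\Gamma$ lie in $[-1,1]$.

Under the product law, $Y=y_B+\Gamma y_N$ has mean $w$, and each of its coordinates has variance at most $d+1\le n$. Its density
\[
 p(\cdot)=\int q_N(y_N)\,q_B(\cdot-\Gamma y_N)\,dy_N
\]
is log-concave. Jensen's inequality and the Gaussian upper bound on entropy give
\[
 \log p(w)\ge\E\log p(Y)\ge-\frac m2\log(18n).
\]
The density of $y_N$ under $\pi$ is $q_N(y_N)\,q_B(w-\Gamma y_N)/p(w)$, which is at most $(18n)^{m/2}q_N(y_N)$.
\end{proof}

\begin{lemma}[Weak observations]\label{lem:weak}
Let $\delta\in(0,1/2)$ and $\gamma=1/(C_1m\log(n/\delta))$, with $C_1$ sufficiently large. For every $f:K\to[0,1]$,
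\[
 \Var_\pi f\le32\,\cD_\gamma(f)+4\delta.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a coupling.} Take $N$ and $\nu$ from Lemma~\ref{lem:product}. Define a reference vector $\xi$ by $\xi_N\sim\nu$ and $\xi_j=\E_\pi x_j$ for $j\notin N$. Let $\mu$ be any law with $\mu\le\pi/\delta$. We couple $x\sim\mu$ with $\xi$ and bound $\Delta_i=\log(x_i/\xi_i)$.

Lemma~\ref{lem:product} gives $\KL(\mu_N\,\|\,\nu)\le\log(1/\delta)+\frac m2\log(18n)$. The logarithm of a gamma variable with shape at least one is log-concave, with variance at most $\sum_{k\ge1}k^{-2}<2$. Fact~\ref{fact}(e) therefore gives a coupling with
\[
 \E\sum_{i\in N}\min\{|\Delta_i|,\Delta_i^2\}\le Cm\log(n/\delta).
\]
For $j\notin N$, the variable $Z=x_j/\xi_j$ is positive and log-concave under $\pi$, with mean one. By Fact~\ref{fact}(d), $\E_\pi(Z^{1/2}+Z^{-1/2})\le C$. Hence
\[
 \E_\mu|\Delta_j|\le2\log\E_\mu e^{|\Delta_j|/2}\le2\log(C/\delta).
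\]
There are $m$ such coordinates, and $\log\cosh(u/2)\le\min\{|u|,u^2\}$. We conclude that
\begin{equation}\label{eq:cost}
 \E\sum_{i=1}^n\log\cosh(\Delta_i/2)\le Cm\log(n/\delta).
\end{equation}

\emph{Step 2: sets.} The Hellinger affinity between $\Gam(\gamma,x_i)$ and $\Gam(\gamma,\xi_i)$ is
\[
 \Big(\frac{2\sqrt{x_i\xi_i}}{x_i+\xi_i}\Big)^\gamma=\cosh(\Delta_i/2)^{-\gamma}.
\]
Affinities multiply over coordinates, and laws with affinity $\lambda$ are within $\sqrt{1-\lambda^2}$ in total variation. So the observations generated by $x$ and by $\xi$ are within $(2\gamma\sum_i\log\cosh(\Delta_i/2))^{1/2}$. By \eqref{eq:cost}, the average of this bound is at most $1/16$ when $C_1$ is large.

Let $\delta\le\pi(S)\le1/2$. Apply the preceding bound to $\mu=\pi$ and to $\mu=\pi(\cdot\mid S)$. The law of $\xi$ is the same in both cases, so conditioning on $S$ changes the law of $s$ by at most $1/8$. With $p(s)=\Pr(x\in S\mid s)$, this says that $\E|p-\pi(S)|\le\pi(S)/4$. Since $p(1-p)\ge p/2-|p-\pi(S)|$, we get $\cD_\gamma(1_S)=\E\,p(1-p)\ge\pi(S)/4$. Consequently,
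\begin{equation}\label{eq:sets}
 \cD_\gamma(1_S)\ge(\pi(S)-\delta)/4\qquad\text{whenever }\pi(S)\le1/2.
\end{equation}

\emph{Step 3: functions.} Subtract a median from $f$, and let $g$ be either $f_+$ or $f_-$. Let $x,x'$ be independent draws from the posterior given $s$, so that $\cD_\gamma(g)=\frac12\E(g(x)-g(x'))^2$. Integrating \eqref{eq:sets} over the sets $\{g^2>u\}$ for $0<u<1$, and using the Cauchy--Schwarz inequality, we get
\[
 \frac{\E g^2-\delta}4\le\frac12\E|g(x)^2-g(x')^2|\le\sqrt{2\cD_\gamma(g)\,\E g^2}\le4\cD_\gamma(g)+\frac{\E g^2}8.
\]
Thus $\E g^2\le32\cD_\gamma(g)+2\delta$. Add the two cases, and use $\cD_\gamma(f_+)+\cD_\gamma(f_-)\le\cD_\gamma(f)$.
\end{proof}

It remains to compare a sweep with an exact draw from $\pi_s$. Let $G_s$ be the kernel of one circuit move in Algorithm~\ref{alg:sweep}, and let $R$ be the kernel of the sweep. Then $\langle f,Rg\rangle_\pi=\E_s\langle f,G_s^{2d}g\rangle_{\pi_s}$, so $R$ is reversible and positive semidefinite.

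\begin{lemma}[One sweep]\label{lem:sweep}
If $\beta\ge64$, then $\cD_\beta(f)\le17\,\cE_R(f)+Cn^2e^{-\beta/40}$ for every $f:K\to[0,1]$.
\end{lemma}
\begin{proof}
Fix $s$, and put $u_i=s_ix_i/\beta$ and $y_i=x_i/\rho_i=u_i\sqrt{a_i+\beta}$. Define
\[
 \Omega=\{x\in\cA: u\in[1/2,2]^n\},\qquad\Omega'=\{x\in\cA: u\in[3/4,5/4]^n\},\qquad\eta_s=1-\pi_s(\Omega').
\]
Under the joint law of $(x,s)$, each $s_ix_i$ is $\Gam(\beta,1)$. A Chernoff bound and a union bound give $\E\eta_s\le2ne^{-\beta/40}$.

Let $\psi$ be the $C^2$ function that equals $-\log$ on $[1/2,2]$ and is quadratic on each remaining half-line. Then $1/4\le\psi''\le4$. On all of $\cA$, define
\[
 \tilde\pi(x)\propto\exp\Big(-\sum_i(a_i+\beta)\psi(u_i)-\sum_i(c_i+s_i)x_i\Big).
\]
In the variables $y$, its potential has Hessian $\diag(\psi''(u_i))$. So it satisfies Assumption~\ref{as:smooth} with $\alpha=1/4$ and $L=4$. It is proportional to $\pi_s$ on $\Omega$.

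We claim that $\TV(\pi_s,\tilde\pi)\le3\eta_s$. We may assume $\eta_s\le1/2$. In the variables $y$, the distance from $\Omega'$ to $\Omega^c$ is at least $\sqrt\beta/4$. Apply Fact~\ref{fact}(a) to $\tilde\pi$ and $F=\min\{1,4\operatorname{dist}(y,\Omega')/\sqrt\beta\}$. This gives
\[
 \tilde\pi(\Omega')\,\tilde\pi(\Omega^c)\le\Var_{\tilde\pi}F\le\frac{64}\beta\,\tilde\pi(\Omega\setminus\Omega').
\]
Hence $\tilde\pi(\Omega^c)\le\pi_s(\Omega\setminus\Omega')/\pi_s(\Omega')\le2\eta_s$. The two laws agree when conditioned on $\Omega$, and $\pi_s(\Omega^c)\le\eta_s$. The claim follows.

Extend $f$ by zero outside $K$. Its variance is the minimum of $\E(f-g)^2$ over constants $g\in[0,1]$. The Dirichlet form of $G_I$ is the same minimum over functions $g:\cA\to[0,1]$ that are constant along $E_I$. Each quantity therefore changes by at most $3\eta_s$ when $\pi_s$ is replaced by $\tilde\pi$. By Lemma~\ref{lem:proj} and Theorem~\ref{thm:frame}, the circuit sampler for $\tilde\pi$ has gap at least $1/(16d)$. It follows that
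\[
 \Var_{\pi_s}f\le16d\,\cE_{G_s}(f)+51d\,\eta_s.
\]
Lemma~\ref{lem:decay} and the inequality $1-e^{-1/16}\ge1/17$ now give
\[
 \langle f,f-G_s^{2d}f\rangle_{\pi_s}=\Var_{\pi_s}f-\Var_{\pi_s}(G_s^df)\ge\tfrac1{17}\Var_{\pi_s}f-51d\,\eta_s.
\]
Average over $s$.
\end{proof}

\section{Derivation of the main results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Identify $\cA$ isometrically with $\R^d$. By Lemma~\ref{lem:proj}, Theorem~\ref{thm:frame} applies with $\theta=(\tau-m)/d$. Convexity gives $\KL(\mu G\,\|\,\pi)\le\E_I\KL(\mu G_I\,\|\,\pi)$, and we iterate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Put $h_{\max}=2M/\eps$ and $\delta=\eps^2/(2h_{\max}^2)$. Then $\log(8n/\delta)=O(\beta)$. Lemma~\ref{lem:weak}, applied with $\delta/8$, and Lemma~\ref{lem:convex} show that every $f:K\to[0,1]$ satisfies
\[
 \Var_\pi f\le\Lambda_0\cD_\beta(f)+\delta/2,\qquad\Lambda_0=\min\{Cm\beta^2,\ 1+\beta/a_{\min}\}.
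\]
For large $C_0$, the error term of Lemma~\ref{lem:sweep} is at most $\delta/(2\Lambda_0)$. Hence $\Var_\pi f\le17\Lambda_0\cE_R(f)+\delta$.

Let $h$ be the initial density with respect to $\pi$, and put $h'=\min\{h,h_{\max}\}$. Then $\|h-h'\|_1\le M/h_{\max}=\eps/2$. By reversibility, the density after $k$ sweeps is $R^kh$. Lemma~\ref{lem:decay}, applied to $h'/h_{\max}$, gives
\[
 \|R^kh-1\|_1\le2\|h-h'\|_1+\sqrt{\Var(R^kh')}\le\eps+\sqrt{Me^{-k/(17\Lambda_0)}+\eps^2/2}.
\]
For $k\ge17\Lambda_0\log(2M/\eps^2)$, this is at most $2\eps$. The total variation distance is half of this norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cold}]
We first check the initial law. Let $v\in\ker A$ satisfy $\|v\|_z\le1/4$, and put $w_i=v_i/z_i$. Then $|w_i|\le\|v\|_z$, so $z+v\in K$. By optimality of $z$,
\[
 V(z+v)-V(z)=\sum_i(a_i+1)\big(w_i-\log(1+w_i)\big),
\]
which differs from $\|v\|_z^2/2$ by at most $\|v\|_z^3$. By convexity, $t_0(V-V(z))\ge t_0^{1/3}/4\ge2n$ outside the initial ellipsoid. Fact~\ref{fact}(b) and Markov's inequality show that $\pi^{(t_0)}$ gives the ellipsoid mass at least $1/2$. Inside it, $t_0(V-V(z))$ is within one of $t_0\|v\|_z^2/2$. So the initial law is at most $2e^2\pi^{(t_0)}$, and it is $e^9$-warm.

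Next, let $t>t'$ be consecutive parameters. We show that $\pi^{(t)}$ is $e^9$-warm for $\pi^{(t')}$. Put $Z(u)=\int_Ke^{-uV}$ if $t'\ge1$, and $Z(u)=\int_Ke^{-U-u\phi}$ otherwise. Then
\[
 \log\E_{\pi^{(t')}}\Big(\frac{d\pi^{(t)}}{d\pi^{(t')}}\Big)^2=\log\frac{Z(2t-t')Z(t')}{Z(t)^2}\le(t-t')^2\sup_{u\ge t'}(\log Z)''(u).
\]
There are three cases.
\begin{itemize}
\item If $t'\ge1$, then $(\log Z)''(u)$ is the variance of $V$, which is at most $d/u^2$ by Fact~\ref{fact}(b). The right side is at most $d/n\le1$.
\item If $t=k^2/q^2$ with $2\le k\le q$, then $(\log Z)''(u)$ is the variance of $\phi$, which is at most $n/u$ by \eqref{eq:BL}. The right side is at most $(2k-1)^2/(k-1)^2\le9$.
\item If $t'=0$, the density ratio is proportional to $\prod_ix_i^{1/q^2}$. This function is concave because $n\le q^2$. By Fact~\ref{fact}(c), the law is $2$-warm.
\end{itemize}
Markov kernels do not increase total variation distance, so the errors of the $J+q+1$ phases add up to at most $\eps$. Since $J=O(\sqrt n\log n)$, and since the proof of Theorem~\ref{thm:warm} gives $O(\log^2(n/\eps))$ sweeps when $t\ge1$, those phases take $O(\sqrt n\log^3(n/\eps))$ sweeps. The other phases take $O(\log^3(n/\eps))$ times
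\[
 m+\sum_{k=1}^{q-1}\min\{m,\ 1+q^2/k^2\}=O(m+q\sqrt m)=O(\sqrt{nm})
\]
sweeps, where we split the sum at $k=\lceil q/\sqrt m\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Lemma~\ref{lem:sweep} uses the directions only through Theorem~\ref{thm:frame}. It therefore remains valid if, in the variables $y$, each direction is uniform over an orthonormal basis of $\ker(A\diag(\rho))$. Theorem~\ref{thm:cold} is then unchanged. Put $r=\min\{m,d\}$. It suffices to implement a sweep with $\tO(nr^{\omega-1})$ expected operations.

\emph{The basis.} If $d\le m$, rescale the given basis of $\ker A$ and orthonormalize it in $O(nd^{\omega-1})$ operations~\cite{DDH07}. If $m<d$, use the hierarchical construction of~\cite{TW03}. Split the columns of $A\diag(\rho)$ into blocks with between $m$ and $2m$ columns. Multiply each block on the right by an orthogonal matrix that zeroes all but $m$ columns. The column combinations that become zero are kernel vectors. Merge the remaining columns of the blocks in pairs, and repeat until one block is left.

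This produces $d$ orthonormal kernel vectors in $O(\log n)$ levels. Within a level, the blocks involve disjoint coordinates and each yields at most $m$ vectors. So each level contributes at most $nm$ nonzero entries and costs $O(nm^{\omega-1})$ operations. In both cases, the basis has $\tO(nr)$ nonzero entries. The expected total support of the $2d$ directions in a sweep is thus $\tO(nr)$. The same construction gives the initial Gaussian draw, which lands in the ellipsoid with probability at least $7/8$.

\emph{A line move.} Let $F$ be the potential on the line, with the current point at $0$. Evaluating $F$ and its first two derivatives takes time proportional to the support of the direction. The function $F$ is self-concordant, because every logarithm has coefficient at least one. The damped Newton method therefore reaches a point $w$ with $|F'(w)|\le\frac14F''(w)^{1/2}$ in $O(1+F(0)-\min F)$ steps. With $\sigma=F''(w)^{-1/2}$, the standard self-concordance bounds give
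\[
 F(w+\sigma u)-F(w)\ge\tfrac34|u|-\log(1+|u|)\ge\tfrac14|u|-1
\]
for all $u$, and $F(w+\sigma u)-F(w)\le1$ for $|u|\le1/2$. Rejection sampling from a Laplace density then gives an exact draw in $O(1)$ expected trials.

It remains to cap the Newton phase. Convexity gives $\int e^{-(F-\min F)/2}\le2\int e^{-(F-\min F)}$. So, at stationarity, $F(0)-\min F$ exceeds $u$ with probability at most $2e^{-u/2}$. In a phase started from an $e^9$-warm law, the Cauchy--Schwarz inequality bounds this probability by $Ce^{-u/4}$ at every move. Skip a move if it needs more than $C_2\log(n/\eps)$ Newton steps. For large $C_2$, this adds at most $\eps/(J+q+1)$ to the error of each phase. Replacing $\eps$ with $\eps/2$ completes the proof.
\end{proof}

\section{Complexity lower bounds}\label{app:low}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the standard Gaussian and a unit vector $v\in\ker A$, the function $f(x)=\langle v,x\rangle$ has variance one and Dirichlet form $v^T(\E P_I)v$.

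In (a), every $P_I$ has trace $\tau-m$. So $\E P_I$ has an eigenvalue at most $(\tau-m)/d$ on $\ker A$.

For (b), let the equations be $x_1=\dots=x_{m+1}$, and let $v$ be proportional to the indicator of $[m+1]$. Then $P_Iv=v$ if $I\supseteq[m+1]$, and $P_Iv=0$ otherwise. Under uniform selection, the first event has probability $\binom{\tau}{m+1}/\binom{n}{m+1}$.

For (c), let the equations be $x_1=\dots=x_m$ and $x_m+\dots+x_n=1$, and take $f=\log x_m$. The variable $x_m$ has the law $\mathrm{Beta}(1,d)$, so $\Var f=\sum_{k=1}^dk^{-2}\ge1$. For $i\le m$, the variables $-\log s_i$ equal $f$ plus independent, identically distributed errors with variance $\sum_{k\ge0}(\beta+k)^{-2}\le2/\beta$. Their average, shifted by a constant, estimates $f$ with mean squared error at most $2/(m\beta)$. Therefore $\cE_R(f)\le\cD_\beta(f)\le2/(m\beta)$.
\end{proof}

\end{document}
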